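\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bv}{\boldsymbol{v}}

\title{Pure Nash Equilibria in Matroid Congestion Games with\\
Complementarities: A Proof by One Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a congestion game with set-functional costs and complementarities, the cost
of a resource depends on the set of its users, and a player pays a symmetric
function of the costs of her resources. Takazawa proved that such a game has a
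pure Nash equilibrium if the strategy spaces are base families of matroids of a
common rank, the aggregation function is weakly monotone, and the resource costs
are nondecreasing with respect to it. We give a shorter, self-contained proof of
this theorem. We record each strategy profile as a $0$-$1$ vector, and verify
that a lexicographically smallest vector belongs to an equilibrium by applying
the defining axiom of matroids once. The proof needs no simultaneous exchange
property, no lemma on local moves, and no rule for breaking ties. It also applies
to players with different ranks and aggregation functions, provided that the
resource costs and all these functions are nondecreasing in one common total
preorder.
\begin{description}
\item[Keywords] Congestion Game; Pure Nash Equilibrium; Matroid; Lexicographic Order
\end{description}
\end{abstract}

\section{Introduction}
\label{SECintro}

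A \emph{congestion game} describes players who select sets of shared resources.
In the classical model, the cost of a resource is determined by how many players
select it, and each player pays the sum over her selection. Rosenthal
\cite{Ros73} showed that these games always have a pure Nash equilibrium.

Equilibria can disappear if the cost of a resource depends on who its users are,
or if the sum is replaced by another function. Takazawa \cite{Tak24} proved that,
for matroid strategy spaces and under suitable monotonicity assumptions, they
survive both changes together. The purpose of this paper is to give a simpler
proof of his theorem.

\subsection{Previous Work}

The theorem joins two lines of research, which we recall along with their methods.

\subsubsection{Weighted and Set-Functional Costs}

In a \emph{weighted} game, the cost of a resource is a nondecreasing function of
the total weight of its users. When every strategy is a single resource, an
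equilibrium is found by sorting the costs in each strategy profile and minimizing
the sorted vector lexicographically. This idea goes back to Fotakis et al.\
\cite{FKKMS02}, who credit Mehlhorn, and to Even-Dar, Kesselman, and Mansour
\cite{EKM03}; a general treatment is given by Harks, Klimm, and M\"ohring
\cite{HKM13}. Ackermann, R\"oglin, and V\"ocking \cite{ARV09} established
existence in weighted \emph{matroid games}, where the strategies of each player
are the bases of a matroid. Takazawa \cite{Tak19} then allowed the cost to be any
nondecreasing function of the set of users. In these two results, a player pays
the sum of her resource costs.

\subsubsection{Complementarities}

Feldotto, Leder, and Skopalik \cite{FLS17} studied unweighted games in which the
sum is replaced by an \emph{aggregation function}. They proved existence for
matroid games with a common \emph{weakly monotone} aggregation function. Their
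proof derives a total preorder on the cost values, pairs the resources of two
bases by a perfect matching, and applies Rosenthal's potential to the positions
of the costs in the preorder.

Takazawa \cite{Tak24} combined set-functional costs with weakly monotone
aggregation. His proof has two stages. First, Brualdi's simultaneous exchange
theorem \cite{Bru69} is used to show that, outside an equilibrium, some player
gains by swapping a single resource. Second, each resource is labeled with its
cost and its number of users, the labels are ordered lexicographically and
sorted, and every such swap is shown to decrease the sorted sequence in a second
lexicographic order. This is the simplest direct proof that we know.

There is also an indirect route, parallel to \cite[Theorem~9]{FLS17}: replace the
costs by their positions in the preorder, take an equilibrium of the additive
game from \cite{Tak19}, and transfer it by Gale's theorem on optimal bases
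\cite{Gal68}. That route leaves the existence argument inside the cited theorem.

\subsection{Our Contribution}

We prove Takazawa's theorem (Theorem~\ref{THMmain} below) under its original
assumptions, directly from the definitions. The idea is to sort once, before any
strategy is chosen. We list all pairs $(e,X)$ of a resource and a set of players
in nonincreasing order of cost. A strategy profile marks the pair $(e,X)$ if
\emph{all members of $X$ use $e$}, whether or not $e$ has further users. A profile
whose $0$-$1$ vector of marks is lexicographically smallest is an equilibrium.

This encoding removes both stages of the proof in \cite{Tak24}. Leaving a
resource only erases marks and joining one only adds marks, so equal costs need
no special treatment. Moreover, the first mark changed by a deviation from the
chosen profile tells us which resource to exchange, however many resources the
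deviation involves. Hence no reduction to single swaps is needed, and the
one-sided exchange axiom suffices.

Several ingredients are borrowed. The preorder comes from \cite{FLS17,Tak24}, and
lexicographic minimization from the work cited above. Taking a best response
closest to the current strategy follows the lazy best responses of
\cite{ARV09,FLS18} and the textbook exchange proof for the greedy algorithm.
Marking all subsets of the users is modeled on Rosenthal's potential, which counts
all loads up to the current one. What we add is the encoding and the resulting
one-step verification.

\subsection{Organization of the Paper}

Section~\ref{SECpre} fixes the notation. Section~\ref{SECmain} contains the model,
the theorem, and its complete proof. Section~\ref{SECext} applies the same proof to
player-specific aggregation functions. Statement numbers quoted from
\cite{FLS17,Tak24}, and our descriptions of their proofs, refer to the arXiv
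versions.

\section{Preliminaries}
\label{SECpre}

\subsection{Matroids}

A nonempty family $\cS$ of subsets of a finite set $E$ is the \emph{base family}
of a \emph{matroid} if the following axiom holds.
\begin{description}
\item[(EX)] Whenever $T,S\in\cS$ and $f\in T\setminus S$, some $e\in S\setminus T$
satisfies $(T\setminus\{f\})\cup\{e\}\in\cS$.
\end{description}
The members of $\cS$ have a common size, called the \emph{rank}.

\subsection{Games and Equilibria}

We consider a set $N=\{1,\ldots,n\}$ of players and a finite set $E$ of resources.
Player $i$ picks a strategy from a family $\cS_i\subseteq 2^E$, and we speak of a
\emph{matroid game} when every $\cS_i$ is a base family. The set of users of a
resource $e$ in a \emph{strategy profile} $\bS=(S_1,\ldots,S_n)$ is
\[
N_e(\bS)=\{i\in N\mid e\in S_i\}.
\]
We write $\gamma_i(\bS)$ for the cost of player $i$, and $(\bS_{-i},T)$ for the
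profile obtained by replacing $S_i$ with $T$. A strategy $T\in\cS_i$ minimizing
$\gamma_i(\bS_{-i},T)$ is a \emph{best response} of $i$. The profile $\bS$ is a
\emph{pure Nash equilibrium} if $S_i$ is a best response for every $i\in N$.

\section{Congestion Games with Set-Functional Costs and Complementarities}
\label{SECmain}

\subsection{The Model}

The games of \cite{Tak24} are given by a tuple
$(N,E,(\cS_i)_{i\in N},(c_e)_{e\in E},g)$. All strategies have the same size
$r\ge1$, each resource has a cost function $c_e\colon 2^N\to\RR_+$, and the
aggregation function $g\colon\RR_+^r\to\RR$ is \emph{symmetric}, that is,
invariant under permutations of its arguments. Here $\RR_+$ is the set of
nonnegative reals. Player $i$ pays
\[
\gamma_i(\bS)=g\bigl((c_e(N_e(\bS)))_{e\in S_i}\bigr).
\]
For $x,y\in\RR_+$, write $x\preceq y$ if
\begin{equation}
\label{EQorder}
g(\bv,x)\le g(\bv,y)\quad\text{for all }\bv\in\RR_+^{r-1}.
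\end{equation}
This relation is reflexive and transitive, and so is a preorder. In this
notation, Definitions 3.1 and 3.2 of \cite{Tak24} read as follows.

\begin{definition}
The function $g$ is \emph{weakly monotone} if $\preceq$ is total, meaning that
any $x,y\in\RR_+$ satisfy $x\preceq y$ or $y\preceq x$. The function $c_e$ is
\emph{nondecreasing with respect to $g$} if $c_e(X)\preceq c_e(Y)$ whenever
$X\subseteq Y\subseteq N$.
\end{definition}

\subsection{Pure Nash Equilibria in Matroid Games}

\begin{theorem}[{\cite[Theorem~3.3]{Tak24}}]
\label{THMmain}
Let $(N,E,(\cS_i)_{i\in N},(c_e)_{e\in E},g)$ be a matroid game in the above
model. If $g$ is weakly monotone and every $c_e$ is nondecreasing with respect to
$g$, then the game has a pure Nash equilibrium.
\end{theorem}

\begin{proof}
Since $\preceq$ is a total preorder, we can list the pairs $(e,X)\in E\times2^N$
so that $c_e(X)$ is nonincreasing in $\preceq$; ties are listed in any order. For
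a profile $\bS$, let $\chi(\bS)$ be the $0$-$1$ vector, indexed by this list,
whose entry at $(e,X)$ is $1$ exactly when $X\subseteq N_e(\bS)$. Choose $\bS$ so
that $\chi(\bS)$ is lexicographically smallest.

Fix a player $i$, and let $T$ be a best response of $i$ with $|T\setminus S_i|$
minimum. It suffices to show $T=S_i$. Suppose otherwise, and put
$\bT=(\bS_{-i},T)$. Then $\chi(\bT)\ne\chi(\bS)$, because the entries at the pairs
$(e,\{i\})$ determine the strategy of $i$.

Let $(f,X)$ be the first pair at which the two vectors differ. By the choice of
$\bS$,
\begin{equation}
\label{EQfirst}
X\subseteq N_f(\bT)\quad\text{and}\quad X\not\subseteq N_f(\bS).
\end{equation}
Only $i$ has moved, so $f\in T\setminus S_i$. By (EX), there is
$e\in S_i\setminus T$ with $T'=(T\setminus\{f\})\cup\{e\}\in\cS_i$. As $i$ has left
$e$, the two vectors also differ at $(e,N_e(\bS))$, so this pair comes after
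$(f,X)$ in the list. Together with the monotonicity of $c_f$, this gives
\begin{equation}
\label{EQchain}
c_e(N_e(\bS))\preceq c_f(X)\preceq c_f(N_f(\bT)).
\end{equation}
When $i$ passes from $T$ to $T'$, the argument $c_f(N_f(\bT))$ of $g$ is replaced
by $c_e(N_e(\bS))$, and the other arguments stay the same. By \eqref{EQorder} and
\eqref{EQchain}, her cost does not increase. Thus $T'$ is a best response with
$|T'\setminus S_i|<|T\setminus S_i|$, a contradiction.
\end{proof}

\begin{remark}
The proof in \cite{Tak24} also shows that improving single swaps cannot go on
forever. The argument above gives this as well. It uses the minimality of
$\chi(\bS)$ only in \eqref{EQfirst}. So, for any profile $\bS$, a move from $S_i$ to
$T\ne S_i$ either decreases $\chi$ lexicographically, or yields a strategy $T'$
that is closer to $S_i$ and costs no more than $T$. The latter is impossible for a
strictly improving single swap, where $T'$ would be $S_i$. It is also impossible
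for a best response closest to $S_i$. Hence every sequence of moves of these two
kinds is finite, and repeated closest best responses lead from any profile to an
equilibrium.
\end{remark}

\section{Player-Specific Aggregation Functions}
\label{SECext}

The profile chosen in the proof depends on $g$ only through the preorder. The
players may therefore aggregate in different ways, as long as they agree on a
preorder. For unweighted games, statements of this kind are given in
\cite[Theorem~9 and Corollary~13]{FLS17}.

\begin{theorem}
\label{THMext}
Let $\preceq$ be a total preorder on $\RR_+$. Suppose that each $\cS_i$ is the
base family of a matroid of rank $r_i\ge1$, and that each
$c_e\colon2^N\to\RR_+$ satisfies $c_e(X)\preceq c_e(Y)$ for $X\subseteq Y$. Then
there is one profile that is a pure Nash equilibrium for the costs
\[
\gamma_i(\bS)=g_i\bigl((c_e(N_e(\bS)))_{e\in S_i}\bigr)\qquad(i\in N)
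\]
under every choice of symmetric functions $g_i\colon\RR_+^{r_i}\to\RR$ such that
$g_i(\bv,x)\le g_i(\bv,y)$ for all $x\preceq y$ and $\bv\in\RR_+^{r_i-1}$.
\end{theorem}

\begin{proof}
Choose $\bS$ as in the proof of Theorem~\ref{THMmain}, using the given preorder.
This choice does not involve the functions $g_i$. The rest of that proof applies
to each player $i$, with the assumption on $g_i$ in place of \eqref{EQorder}.
\end{proof}

The following consequence contains Corollaries 3.4 and 3.5 of \cite{Tak24},
without their assumption of a common rank, and Theorem 4.2 of \cite{Tak24}.

\begin{corollary}
Consider a matroid game with positive ranks, in which every
$c_e\colon2^N\to\RR_+$ is nondecreasing in the usual sense. The game has a pure
Nash equilibrium if each player aggregates her resource costs $x_1,\ldots,x_{r_i}$
by one of the following:
\begin{enumerate}
\item[\rm(i)] an $L^{p_i}$ norm with $1\le p_i\le\infty$, where $p_i=\infty$ gives
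the bottleneck cost;
\item[\rm(ii)] a mixed cost $\alpha_i\sum_jx_j+(1-\alpha_i)\max_jd(x_j)$, where
$\alpha_i\in[0,1]$ and $d\colon\RR_+\to\RR_+$ is nondecreasing.
\end{enumerate}
In particular, this holds for weighted games, in which
$c_e(X)=\ell_e(\sum_{i\in X}w_i)$ with weights $w_i\ge0$ and nondecreasing
functions $\ell_e\colon\RR_+\to\RR_+$.
\end{corollary}

\begin{proof}
These aggregation functions are symmetric and nondecreasing in each argument.
Apply Theorem~\ref{THMext} with the usual order $\le$.
\end{proof}

\section{Conclusion}

We have reproved Takazawa's existence theorem by minimizing a $0$-$1$ vector and
making one base exchange. Each hypothesis enters at a single point: weak
monotonicity sorts the list, the matroid axiom supplies the exchange, and the
monotonicity of the resource costs completes \eqref{EQchain}. The vector has
$|E|\,2^n$ entries and serves only as a device of the proof. The argument gives no
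polynomial bound on the time needed to find an equilibrium.

\end{document}
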